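# The Finite-Horizon Regret of Heterogeneous Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ players who repeatedly choose among $K$ arms with player-dependent means. Colliding players earn nothing, and collisions are their only way to communicate. We determine the optimal regret, up to a factor $O(\ln^3K)$, for every gap $\Delta\le 1/(8M)$ and every horizon $T\ge M^2K$. It grows like $M\sqrt{KT}$ until $T=K/\Delta^2$, and like $(MK/\Delta)\ln(1+T\Delta^2/K)$ afterwards. The bounds match up to a constant once $\ln(T\Delta^2/K)\ge\ln^3K$. Earlier gap-dependent guarantees are at least of order $M^2K/\Delta$, even with a central controller and independent rewards. Our upper bounds come from one decentralized polynomial-time algorithm. It does not know $\Delta$, and it allows several optimal matchings and arbitrary correlations between the players' rewards.

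## 1 Introduction

In a stochastic bandit problem, a learner samples actions with unknown mean rewards and is judged by her regret against the best action. For one learner, the picture is clear at every horizon. With $K$ arms and a gap of at least $\Delta$, the worst-case regret grows like $\sqrt{KT}$ for about $K/\Delta^2$ rounds and logarithmically from then on.

Radio devices that share a set of channels lead to a multiplayer version of this problem. Two devices on the same channel collide, and the quality of a channel depends on who uses it. The devices must therefore learn a maximum-weight matching, with no link between them.

Boursier, Kaufmann, Mehrabian and Perchet (2020) obtained regret $O(M^3K\ln T/\Delta)$ in this model when the optimal matching is unique. They left open the right dependence on $M$, and noted that the question is hard even for a central controller. Shi et al. (2021) lowered $M^3$ to $M^2$. For independent rewards, centralized algorithms reach the leading term $MK\ln T/\Delta$. Their guarantees, however, contain a second term of order at least $M^2K/\Delta$, which dominates until $T$ is exponential in $M$. At horizons polynomial in the size of the problem, the known upper and lower bounds thus differ by essentially a factor $M$.

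We show that no exponential wait is needed. Up to polylogarithmic factors and a communication cost independent of $\Delta$, learning the matching costs as much as solving $M$ separate $K$-armed bandits. This holds although the gap of a suboptimal matching may be spread over all the players, each of whom then sees a difference of only $\Delta/M$.

**Outline.** Section 2 states the model and the results, and Section 3 compares them with earlier work. Section 4 gives the algorithm and Section 5 its analysis. The auxiliary lemmas and the lower bounds are proved in the appendices.

## 2 Model and Contributions

There are $K\ge2$ arms, $M\le K$ players and $T\ge3$ rounds. The arrays $(Y^m_{k,t})_{m,k}\in[0,1]^{M\times K}$ are i.i.d. over $t$, with means $\mu^m_k$. Entries of the same array may be dependent in any way. If player $m$ is alone on arm $k$ in round $t$, she receives $Y^m_{k,t}$. Otherwise she receives zero. She observes only her reward and whether she collided. The players know $K$ and $T$, but not $M$.

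A *matching* is an injection $\pi:[M]\to[K]$. Its utility is $U(\pi)=\sum_m\mu^m_{\pi(m)}$ and its gap is $g(\pi)=U^\star-U(\pi)$, where $U^\star=\max_\pi U(\pi)$. The regret $R_T$ is $TU^\star$ minus the expected total reward. An instance is *$\Delta$-separated* if every gap is zero or at least $\Delta$. We write $\lesssim$ for an inequality that holds up to a universal constant.

**Contributions.** We introduce an algorithm, Spread-Elim, which needs an expected number of arithmetic operations polynomial in $K$ and $\ln T$ to plan all its pulls. Put
$$\Gamma=M^2K\left(\ln^3K+(\ln\ln T)^2\right).$$

**Theorem 1.**

(a) *For every $\Delta\in(0,1]$ and every $\Delta$-separated instance, Spread-Elim satisfies*
$$R_T\lesssim\frac{MK}{\Delta}\left(\ln\Big(1+\frac{T\Delta^2}{K}\Big)+\ln^3K\right)+\Gamma .$$

(b) *On every instance, it satisfies $R_T\lesssim M\sqrt{KT\ln K}+\Gamma$.*

(c) *For every $\Delta\in(0,1/8]$ and every algorithm, even a centralized one that knows $\Delta$, some $\Delta$-separated instance with independent Bernoulli rewards has*
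$$R_T\ge\frac{MK}{704\,\Delta}\ln\Big(1+\frac{T\Delta^2}{K}\Big).$$

Let $R^\star$ be the smallest worst-case regret of a decentralized algorithm over $\Delta$-separated instances, and let
$$\Phi=\begin{cases}M\sqrt{KT}&\text{if }T\le K/\Delta^2,\\[2pt] \frac{MK}{\Delta}\ln\big(1+\frac{T\Delta^2}{K}\big)&\text{otherwise.}\end{cases}$$

**Corollary 2.** *If $\Delta\le1/(8M)$ and $T\ge M^2K$, then $\Phi\lesssim R^\star\lesssim\Phi\ln^3K$. If moreover $\ln(T\Delta^2/K)\ge\ln^3K$, then $R^\star\lesssim\Phi$.*

Theorem 1 also shows that the optimal worst-case coefficient of $\ln T$ is of order $MK/\Delta$ for every $\Delta\le1/8$. Its main content, however, is the finite-horizon bound, which cannot be inferred from an asymptotic rate. Any combinatorial semi-bandit with $d$ independent items admits asymptotic regret $O(d\ln T/\Delta)$. Yet this rate can be wrong by a polynomial factor at polynomial horizons.

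**Proposition 3.** *For every $h\ge1$ there is a semi-bandit action set on $3h$ items with the following property. If $\Delta\le1/4$ and $T\ge h^{3/2}/\Delta^2$, every algorithm has regret at least $h^{3/2}/(128\Delta)$ on an instance with gap $\Delta$, or at least $T\Delta/4$ on another instance. Both instances have independent Bernoulli rewards.*

The analogue of Theorem 1(a,b) is therefore false for general action sets. The special property of matchings that we use is Lemma 8 below.

## 3 Related Work

**Centralized Variant.** With a central controller, the problem is a combinatorial semi-bandit. CUCB has regret $O(M^2K\ln T/\Delta)$ under arbitrary correlations (Kveton et al., 2015). Under independence, the coefficient of $\ln T$ was improved by Combes et al. (2015), Degenne and Perchet (2016), Cuvelier et al. (2021) and Wagenmaker et al. (2021). The last of these targets finite horizons, as we do. Its bound adds a squared Gaussian width divided by $\Delta$, and this term is of order at least $M^2K/\Delta$ for the set of all matchings. We know of no earlier bound that avoids such a term on all $\Delta$-separated instances.

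**Homogeneous Variant.** When all players have the same means, deliberate collisions bring the regret down to the centralized rate (Boursier and Perchet, 2019; Wang et al., 2020). Boursier and Perchet (2024) survey this literature.

**The Fully Distributed Heterogeneous Setting.** This model is due to Bistritz and Leshem (2018). We take from Boursier et al. (2020) the leader–follower architecture and the elimination of edges through the best matching containing them. The best earlier guarantees are those of BEACON (Shi et al., 2021): $M^2K\ln T/\Delta$ up to logarithms of $K$, and $M\sqrt{KT\ln T}$ in the worst case. BEACON allows ties and correlations and, unlike our algorithm, does not need the horizon.

**Lower Bounds.** The order $MK\ln T/\Delta$ is a known asymptotic lower bound (Combes et al., 2015; Boursier and Perchet, 2024). Theorem 1(c) is a finite-time version proved by standard methods. Shi et al. (2021) describe the factor $M^2$ as optimal for correlated rewards, citing Kveton et al. (2015). That lower bound concerns a family of disjoint paths, and Theorem 1(a) shows that it does not extend to matchings.

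**Borrowed Techniques.** We use the square-root regularizer of Audibert and Bubeck (2009) and a self-bounding inequality in the manner of Zimmert et al. (2019). Our confidence levels follow Auer and Ortner (2010). Our pessimistic estimates serve the same purpose as in offline reinforcement learning (Jin et al., 2021). The test design combines an argument in the style of Kiefer and Wolfowitz (1960) with the cycle weights of Qian and Qian (1982). Lemma 12 is a weighted relative of the short-cycle bound of Chvátal and Szemerédi (1983).

## 4 The Spread-Elim Algorithm

The algorithm runs in epochs. In each epoch it plays a *main list* of matchings, spread over the plausible edges and based on estimates of modest confidence. It then plays a *test list*, which removes edges with high confidence.

**Notation.** If $M<K$, we add a fictitious player $0$ who holds the idle arms. An *edge* is a pair $(m,k)$, called *real* if $m\ge1$. Means, estimates and bonuses are zero on the other edges. A matching is now a set of $K$ edges, identified with its indicator vector. There are at most $2MK$ edges, and any two matchings satisfy $|\pi\setminus\pi'|\le2M$.

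For a set of edges $\mathcal E$, let $\mathcal P(\mathcal E)$ be the convex hull of the matchings inside $\mathcal E$. Its points are *fractional matchings*, and we set $g(x)=U^\star-\langle\mu,x\rangle$. By linear programming duality, any weight vector $\theta$ has *reduced costs* $c\ge0$ on $\mathcal E$, meaning that
$$\langle c,x\rangle=\max_{x'\in\mathcal P(\mathcal E)}\langle\theta,x'-x\rangle\qquad\text{for all }x\in\mathcal P(\mathcal E).$$
We fix reduced costs $c^\star$ of $\mu$ on the set of all edges. For a set of edges $F$, we write $c(F)=\sum_{e\in F}c_e$.

The parameters of epoch $p\ge1$ are
$$L=\lceil 5\cdot10^4\ln K\rceil,\quad N_p=4^p,\quad\rho_p=M\sqrt{KL/N_p},\quad\varepsilon_p=M^3\rho_p,\quad\Lambda_p=L+\ln(1+T\varepsilon_p^2).$$
The $O(\ln K)$ epochs with $\rho_p>1/2$ are called *opening* epochs.

**Initialization.** The players first obtain ranks, and the player of rank 1 becomes the leader.

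**Lemma 4** (Boursier et al., 2020, Lemma 1). *There is a procedure lasting at most $K\ln(e^2K^2T)$ rounds after which, with probability at least $1-1/(KT)$, the players know $M$ and hold distinct ranks in $[M]$.*

**Main List.** Epoch $p$ starts from a set of candidate edges $\mathcal E_p$, which is a union of matchings, and from an estimate $\theta_p$. Initially all edges are candidates and $\theta_1=0$. The leader approximately maximizes the concave function
$$\langle\theta_p,x\rangle+\frac{2}{N_p}\sum_{e\text{ real}}\sqrt{L(N_px_e+L)}$$
over $\mathcal P(\mathcal E_p)$. Precisely, she finds $x_p\in\mathcal P(\mathcal E_p)$ such that, with bonuses $r_{p,e}=\sqrt{L/(N_px_{p,e}+L)}$ on the real edges,
$$\langle\theta_p+r_p,\;x-x_p\rangle\le1/N_p\qquad\text{for all }x\in\mathcal P(\mathcal E_p).\tag{1}$$
The gradient is $N_p$-Lipschitz, so the ellipsoid method does this in polynomial time.

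She writes $x_p=\sum_i\lambda_i\pi_i$ as a convex combination of at most $2MK$ matchings and gives $\pi_i$ the count $\max\{1,N_p\lambda_i\}$. For each candidate edge she adds a matching inside $\mathcal E_p$ that contains it, with count $L$. All counts are rounded up to powers of two, giving a list $(\pi_i,n_i)$.

Each $\pi_i$ is played $n_i$ times. Every real candidate edge is thus sampled at least $L/r_{p,e}^2$ times. Let $\hat\mu_e$ be the mean of these samples.

**Test List.** Let $\sigma_p$ be a matching inside $\mathcal E_p$ that maximizes $\theta_p$. The *exchange graph* has the players as nodes, including player $0$. Each edge $(m,k)\in\mathcal E_p\setminus\sigma_p$ is an arc from $m$ to the holder of $k$ in $\sigma_p$.

For a matching $\pi\subseteq\mathcal E_p$, the indicator of $\pi\setminus\sigma_p$ is a circulation: inflow equals outflow at each node. Conversely, reassigning arms along a simple directed cycle $C$ gives a matching $\sigma_p\oplus C$ whose edges outside $\sigma_p$ are those of $C$.

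**Lemma 5.** *Let $y^0$ be a circulation that is positive on every arc, let $c>0$ be arc costs, and let $B>0$. In expected polynomial time, one can compute a circulation $y'\ge0$ with $\langle c,y'\rangle\le B$, and at most $18MK$ simple cycles $C_j$ with weights $\omega_j$, such that:*

1. *each $\omega_j$ is an integer power of two and is at least $\min_ey^0_e/(18M^2K)$;*
2. *the vector $\hat y=\sum_j\omega_j\mathbf 1_{C_j}$ satisfies $y^0\le\hat y\le50(y^0+y')$;*
3. *for every matching $\pi\subseteq\mathcal E_p$, with $F=\pi\setminus\sigma_p$,*
$$\sum_j\omega_j\Big(\sum_{e\in F\cap C_j}\frac1{\hat y_e}\Big)^2\le\frac{700\,MK\,c(F)}{B}.\tag{2}$$

Let $\hat c_p$ be reduced costs of $\theta_p$ on $\mathcal E_p$. The leader applies Lemma 5 with
$$y^0=\sum_i\min\Big\{n_i,\frac{LM^2}{\varepsilon_p^2}\Big\}\mathbf 1_{\pi_i\setminus\sigma_p},\qquad c_e=\hat c_{p,e}+\frac{\varepsilon_p}{2M},\qquad B=\frac{1400\,MK\Lambda_p}{\varepsilon_p}.$$
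The players play each $\sigma_p\oplus C_j$ for a block of $\lceil\omega_j\rceil$ rounds, and then $\sigma_p$ for a block of $\lceil M^2\Lambda_p/\varepsilon_p^2\rceil$ rounds.

For a real edge of $\sigma_p$, the estimate $\tilde\mu_e$ is its mean in the last block. For any other real candidate edge, $\tilde\mu_e$ averages its means over the blocks with $e\in C_j$, with weights $\omega_j/\hat y_e$.

**Leader and Follower Algorithms.** Epoch $p$ consists of the following steps. In an opening epoch, the test list and step 5 are skipped, and $\mathcal E_{p+1}=\mathcal E_p$.

1. The leader computes both lists, and each follower learns her part of them.
2. The players play both lists.
3. All entries of $\hat\mu$ and $\tilde\mu$ are rounded to multiples of $2^{-p-6}$ and reported to the leader.
4. The leader sets $\theta_{p+1}=\hat\mu-r_p/16$.
5. She lets $\mathcal E_{p+1}$ be the union of the matchings $\pi\subseteq\mathcal E_p$ that satisfy
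$$\langle\tilde\mu,\sigma_p-\pi\rangle\le\langle\hat c_p,\pi\rangle/8+3\varepsilon_p.\tag{3}$$

Condition (3) is linear in $\pi$, so step 5 needs one assignment problem per edge. The matching $\sigma_p$ always satisfies it.

**Communication Phases.** In an opening epoch, each player rests on the arm given by her rank, and a bit is sent by colliding or not with the receiver. After step 3, the leader passes all the reports to everyone in $\lceil\log_2M\rceil$ stages. In each stage, the informed players write in parallel to distinct uninformed ones. The computations of an opening epoch are deterministic, so every player can then carry them out herself.

In later epochs, information is encoded in the time of a collision. A *symbol* of $b_p=\lfloor\log_2(1/\rho_p)\rfloor$ bits occupies a window of $2^{b_p}$ rounds, in exactly one of which the sender visits the receiver's arm. The players rest on $\sigma_{p-1}$ during step 1 and on $\sigma_p$ during step 3. In step 1, follower $m$ receives $\sigma_p(1)$ and $\sigma_p(m)$. For each list entry, she also receives her arm and the binary exponent of the count or weight. Messages are padded to lengths fixed in advance.

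## 5 Analysis of Spread-Elim

We assume $K\le T$, since otherwise $R_T\le MK\lesssim\Gamma$. Initialization and its possible failure cost $O(MK\ln T)$, and we condition on its success. Epoch $p$ lasts at least $N_p$ rounds, so it suffices to bound the regret of the complete epochs $p\le\bar p=\lceil\log_4T\rceil$.

An epoch *fails* if it eliminates an edge of an optimal matching. Define
$$A_p=\max_{x\in\mathcal P(\mathcal E_p)}\max\big\{g(x)-\langle\hat c_p,x\rangle,\ \langle\hat c_p,x\rangle-2g(x)\big\},\qquad G_p=\max_{e\in\mathcal E_p}\min_{\pi\ni e}g(\pi),$$
$$H_p=2MG_p,\qquad Q_p=2H_p+A_p+3\varepsilon_p .$$
Thus $A_p$ measures the error in the estimated gaps, and $g(\sigma_p)\le A_p$. The costs $c^\star$ vanish on an optimal matching and are at most $G_p$ on $\mathcal E_p$. Hence $g\le H_p$ on $\mathcal P(\mathcal E_p)$.

Let $\beta_p\ge0$ be the smallest number such that the rounded estimates of epoch $p$ satisfy, on all real candidate edges,
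$$|\hat\mu_e-\mu_e|\le(\tfrac1{16}+\beta_p)r_{p,e},\qquad|\tilde\mu_e-\mu_e|\le(\tfrac1{16}+\beta_p)(r_{p,e}+\varepsilon_p/M).\tag{4}$$
The second condition is omitted in opening epochs. By step 4,
$$-\beta_pr_p\le\mu-\theta_{p+1}\le(\tfrac18+\beta_p)r_p\quad\text{on }\mathcal E_p.\tag{5}$$

By convention, all random quantities attached to epoch $p$, including its exploration regret, are set to zero if an earlier epoch has failed. The rounds after a failure are counted separately. We write $\|X\|=(\mathbb EX^4)^{1/4}$. Lemmas 6 to 11 are proved in Appendix B.

### 5.1 Proof of Theorem 1(a)

**Lemma 6.** *Condition on the history before the exploration of epoch $p$, with no earlier failure. Then $\beta_p^4$ has mean at most $K^{-80}$, and the epoch fails with probability at most $1/(T\varepsilon_p^2)$.*

The main list has a confidence level independent of $T$, so its estimates are sometimes poor. The next lemma shows that such errors die out. Call an epoch *late* if $\varepsilon_p<\Delta/24$.

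**Lemma 7.** *For every $p$,*
$$\|A_p\|\le\rho_p,\qquad\|G_p\|\le18\varepsilon_p,\qquad\|\beta_pQ_p\|\le K^{-9}\rho_p,\qquad\mathbb E\,g(x_p)\le3\rho_p .$$
*In a late epoch, $\mathbb EG_p\lesssim\rho_p^4/\Delta^3$.*

When $\rho_p\approx\Delta$, Lemma 7 bounds the regret of the main list only by $N_p\rho_p\approx M^2KL/\Delta$. The factor $M$ is saved by the following property of the matching polytope.

**Lemma 8.** *Consider a $\Delta$-separated instance and put $S=16MK\ln(K+1)$. Let $x$ and $x^\circ$ be fractional matchings with $g(x^\circ)=0$. There is a fractional matching $x^\star$ with $g(x^\star)=0$, lying coordinatewise between $x$ and $x^\circ$, such that*
$$\sum_{e\text{ real}}\sqrt{|x_e-x^\star_e|}\le\sqrt{S\,g(x)/\Delta}.$$

In words, a fractional matching with a small gap cannot differ from the optimal face in a widely spread way. We apply this with a comparator $x^\star$ that moves from epoch to epoch, which is how ties are handled.

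**Lemma 9.** *If epoch $p$ is not late, then $N_p\,\mathbb E\,g(x_p)\lesssim LS/\Delta$.*

**Lemma 10.** *Apart from terms whose sum over all epochs is $O(\Gamma)$, the expected regret of the two lists of epoch $p$ is*
$$\lesssim N_p\,\mathbb E\,g(x_p)+MK\Lambda_p/\varepsilon_p .$$
*In a late epoch, it is also $\lesssim K\Lambda_p\varepsilon_p^2/\Delta^3$, apart from the same terms.*

**Lemma 11.** *The collisions of all epochs, and the communication rounds of epochs with no earlier failure, together cost $O(MK\ln T+\Gamma)$ in expectation.*

We now add up. Put $\Lambda=L+\ln(1+T\Delta^2)$. If $\varepsilon_p\ge\delta$, then $\Lambda_p\le L+\ln(1+T\delta^2)+2\ln(\varepsilon_p/\delta)$. Since $\varepsilon_p$ halves at each epoch,
$$\sum_{p:\ \varepsilon_p\ge\delta}\frac{\Lambda_p}{\varepsilon_p}\lesssim\frac{L+\ln(1+T\delta^2)}{\delta}.\tag{6}$$

*Epochs that are not late.* By (6), the terms $MK\Lambda_p/\varepsilon_p$ sum to $O(MK\Lambda/\Delta)$. When $\rho_p\ge M\Delta$, we use $N_p\mathbb Eg(x_p)\le3M^2KL/\rho_p$, and these terms sum to at most $6MKL/\Delta$. The remaining epochs have $\Delta/(24M^3)\le\rho_p<M\Delta$, so there are $O(\ln K)$ of them. By Lemma 9, they contribute $O(MK\ln^3K/\Delta)$.

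*Late epochs.* Here $\Lambda_p\le\Lambda$, so Lemma 10 gives a total of $O(K\Lambda/\Delta)$.

*Failures.* If epoch $p$ is the first to fail, every matching used afterwards still lies inside $\mathcal E_p$. The later regret is therefore at most $TH_p$, plus the collisions counted in Lemma 11. By Lemma 6, the expected contribution is at most $\mathbb EH_p/\varepsilon_p^2$. By Lemma 7, this is at most $36M/\varepsilon_p$ always, and $O(\varepsilon_p^2/\Delta^3)$ in late epochs. The sum is $O(M/\Delta)$.

Finally, $\ln T\le\Lambda+2\ln(1/\Delta)\lesssim\Lambda/\Delta$, and $\Lambda\lesssim\ln(1+T\Delta^2/K)+\ln K$. This proves part (a). ∎

### 5.2 Proof of Theorem 1(b), Minimax Regret Bound

We use only the estimates that do not involve $\Delta$. Since $T\le N_{\bar p}\le4T$, we have $\sum_{p\le\bar p}N_p\rho_p\lesssim M\sqrt{KLT}$. Also $M^8KL/4\le T\varepsilon_{\bar p}^2\le M^8KL$. So (6) with $\delta=\varepsilon_{\bar p}$ bounds the sum of the terms $MK\Lambda_p/\varepsilon_p$, and the cost of failures, by $O(\sqrt{KLT})$. Lastly, $MK\ln T\le MK\ln K+2M\sqrt{KT}$. ∎

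### 5.3 Proof of Corollary 2

Part (c) is proved in Appendix C. It gives the lower bound directly when $T>K/\Delta^2$. Otherwise, apply it with the larger gap $\min\{1/8,\sqrt{K/T}\}$.

For the upper bounds, note that $M^2K\lesssim\min\{\Phi,MK/\Delta\}$ and
$$(\ln\ln T)^2\lesssim\ln T\lesssim\ln K+\ln\frac{T}{M^2K}.$$
In the first regime, $M^2K\ln\frac{T}{M^2K}\le2M\sqrt{KT}$. In the second,
$$M^2K\ln\frac T{M^2K}=M^2K\Big(\ln\frac{T\Delta^2}{K}+2\ln\frac1{M\Delta}\Big)\lesssim\Phi .$$
Hence $\Gamma\lesssim\Phi+M^2K\ln^3K$, and parts (a) and (b) give the claims. ∎

## 6 Conclusion

Up to polylogarithmic factors and the communication term $\Gamma$, the worst-case regret of $M$ heterogeneous players is $M$ times that of one player, at every horizon and every gap.

Two questions remain. We do not know whether the factor $\ln^3K$ can be removed at short horizons. Nor do we know whether communication can cost about $MK$ instead of $M^2K$, which would extend Corollary 2 to larger gaps and shorter horizons. Our constants are large and we report no experiments, so we make no claim that the algorithm is practical.

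## Appendix A. Construction of the Test List: Proof of Lemma 5

There is nothing to prove if the graph has no arcs. Since $y^0$ is a positive circulation, every connected component is strongly connected.

**A potential.** For a node $u$, let $\tau_u(y)$ be the sum of $\prod_{e\in\mathcal T}y_e$ over the spanning trees $\mathcal T$ of its component that are directed towards $u$. When $y$ is a circulation, its Laplacian has zero row and column sums. The matrix-tree theorem then shows that $\tau_u(y)$ is the same for all $u$ in a component.

Choose one node in each component and let $\tau$ be the product of their polynomials. Put
$$\Psi(y)=\tau(y)^{2M}\prod_ey_e .$$
This polynomial is homogeneous, has nonnegative coefficients, and has degree at most $d=4MK$.

Write $\partial_F$ for the derivative in the direction $\mathbf 1_F$. If $y>0$ and $\mathbf 1_F$ are circulations, then $\partial_F\ln\tau_u(y)$ is nonnegative and constant over each component. Therefore
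$$\partial_F\ln\tau_u(y)\le\partial_F\ln\tau(y)\qquad\text{for every }u.\tag{7}$$

**Choosing $y'$.** Start from $y'=0$ and write $y=y^0+y'$. While some simple cycle $C$ has $\partial_C\ln\Psi(y)>2d\,c(C)/B$, update
$$y'\leftarrow\frac{y'+s\mathbf 1_C}{1+1/d},\qquad s=\frac{B}{d\,c(C)}.$$
This preserves $\langle c,y'\rangle\le B$. The new $y$ is at least $(y+s\mathbf 1_C)/(1+1/d)$, so $\Psi$ is multiplied by at least $e^{-1}(1+s\,\partial_C\ln\Psi)\ge3/e$.

Throughout, $y\le\kappa y^0$ with $\kappa=1+B/(\min_ec_e\cdot\min_ey^0_e)$. So the loop ends after $O(d\ln\kappa)$ steps. Each step needs only determinants and a negative-cycle search. The set $F=\pi\setminus\sigma_p$ is an arc-disjoint union of simple cycles, so at the end
$$\partial_F\ln\Psi(y)\le8MK\,c(F)/B.\tag{8}$$

**Decomposing $y$ into cycles.** For a simple cycle $C$, consider the spanning subgraphs of its component in which every node has out-degree one and $C$ is the only cycle. Let $w_C$ be the sum of their $y$-products, divided by the common value of $\tau_u(y)$ on that component. Put $y_{ef}=\sum_{C\ni e,f}w_C$.

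Let $e$ be an arc with tail $u$. Deleting $e$ is a bijection from such subgraphs whose cycle contains $e$ onto the trees directed towards $u$. If the cycle also contains $f\ne e$, so does the tree. Hence
$$y_{ee}=y_e,\qquad y_{ef}\le y_ey_f\,t_{ef}\quad(f\ne e),\qquad\text{where }t_{ef}=\frac{\partial\ln\tau_u}{\partial y_f}(y).$$
By (7) and $|F|\le2M$,
$$\sum_{e\in F}\frac1{y_e}+\sum_{e,f\in F}t_{ef}\le\partial_F\ln\Psi(y).\tag{9}$$

**Sampling.** Let $J=\lceil48M\ln K\rceil$. For each arc $e$, draw $J$ independent cycles through $e$ with probabilities $w_C/y_e$. This amounts to drawing weighted random trees, which determinants allow in polynomial time. Give each drawn cycle $C$ the weight $(J\sum_{f\in C}1/y_f)^{-1}$. The expected total weight of any cycle $C$ is then $w_C$.

Let $y^*_{ef}$ be the total weight of the drawn cycles containing $e$ and $f$. It is a sum of independent variables in $[0,y_e/J]$, with mean $y_{ef}$. Chernoff bounds give
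$$\mathbb P(y^*_{ef}>2y_{ef}+y_e/M)\le e^{-J/M},\qquad\mathbb P(y^*_{ee}<y_e/2)\le e^{-J/8}.$$
So with probability at least $1/2$, for all arcs $e$ and all $f\neq e$,
$$y_e/2\le y^*_{ee}\le3y_e,\qquad y^*_{ef}\le2y_ey_ft_{ef}+y_e/M .$$
These conditions can be checked, and we resample until they hold. By (9), they imply
$$\sum_{e,f\in F}\frac{y^*_{ef}}{y_ey_f}\le5\,\partial_F\ln\Psi(y).\tag{10}$$

**Shortening the list.** We use the following theorem of Batson et al. (2012). For vectors $v_i\in\mathbb R^n$, one can compute in polynomial time scalars $s_i\ge0$, at most $9n$ of them nonzero, such that
$$\sum_i v_iv_i^\top\preceq\sum_i s_iv_iv_i^\top\preceq4\sum_i v_iv_i^\top .$$
Apply it to the vectors $\sqrt{\text{weight}}\cdot\mathbf 1_C$ of the drawn cycles, and double the resulting weights. At most $18MK$ cycles remain. The load of each arc lies between $y_e$ and $24y_e$, and (10) holds with the constant $40$.

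Next, raise every remaining weight to at least $\min_ey^0_e/(18M^2K)$. This adds at most $y_e$ to each load. It adds at most
$$\frac{\min_e y_e}{M}\Big(\sum_{e\in F}\frac1{y_e}\Big)^2\le2\sum_{e\in F}\frac1{y_e}$$
to the left side of (10). Finally, round the weights up to powers of two.

Now $y\le\hat y\le50y$, and (10) holds with the constant $84$. Since $\hat y\ge y$, the left side of (2) is at most $84\,\partial_F\ln\Psi(y)$. Inequality (8) completes the proof. ∎

## Appendix B. Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 6

Since $r_{p,e}\ge2^{-p-1}$, rounding changes an estimate by at most $r_{p,e}/32$. Before rounding, each estimate is a weighted average of independent samples.

The squared weights sum to at most $r_{p,e}^2/L$ for $\hat\mu_e$, and to at most $(r_{p,e}+\varepsilon_p/M)^2/L$ for $\tilde\mu_e$. For $e\in\sigma_p$, the latter follows from the length of the last block. For $e\notin\sigma_p$, the sum is at most $1/\hat y_e$, and $\hat y_e\ge y^0_e\ge\min\{L/r_{p,e}^2,\,LM^2/\varepsilon_p^2\}$.

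Hoeffding's inequality gives, for $b\ge0$,
$$\mathbb P(\beta_p>b)\le4MKe^{-2L(1/32+b)^2}\le4K^2e^{-L/512}e^{-2b^2}.$$
Integrating yields $\mathbb E\beta_p^4\le2K^2e^{-L/512}\le K^{-80}$.

Now fix an optimal matching $\pi$ and put $F=\pi\setminus\sigma_p$. Then $\langle\tilde\mu,\sigma_p-\pi\rangle\le\langle\tilde\mu-\mu,\sigma_p-\pi\rangle$. We split the right side into three parts.

- Rounding contributes at most $2M2^{-p-6}\le\varepsilon_p/32$.
- The errors on $\sigma_p\setminus\pi$ form an average of at least $M^2\Lambda_p/\varepsilon_p^2$ independent centered terms, each with range at most $M$. It exceeds $\varepsilon_p$ with probability at most $e^{-2\Lambda_p}$.
- The errors on $F$, grouped by round, form a sum of independent centered terms. Their squared ranges add up to at most the left side of (2), hence to at most $\varepsilon_pc(F)/(2\Lambda_p)$. Since $(c(F)/8+\varepsilon_p)^2\ge\varepsilon_pc(F)/2$, this sum exceeds $c(F)/8+\varepsilon_p$ with probability at most $e^{-2\Lambda_p}$.

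No independence within a round was used. Because $c(F)\le\langle\hat c_p,\pi\rangle+\varepsilon_p$, the matching $\pi$ satisfies (3) with probability at least $1-2e^{-2\Lambda_p}$.

At most $2MK$ optimal matchings cover all edges of optimal matchings. The epoch therefore fails with probability at most $4MKe^{-2\Lambda_p}\le1/(T\varepsilon_p^2)$. ∎

### B.2 Proof of Lemma 7

By Cauchy–Schwarz, $\langle r_p,x_p\rangle\le\sqrt{L/N_p}\sum_{e\text{ real}}\sqrt{x_{p,e}}\le\rho_p$. Also $1/N_p\le\rho_p$. So (1) gives, for $x\in\mathcal P(\mathcal E_p)$,
$$\langle r_p,x\rangle\le\langle\hat c_p,x\rangle+2\rho_p\le2g(x)+A_p+2\rho_p\le Q_p-\varepsilon_p .\tag{11}$$
Taking $x=\sigma_p$ in (1) gives $\langle\hat c_p,x_p\rangle\le2\rho_p$, and hence $g(x_p)\le A_p+2\rho_p$.

*Recursion for $A_p$.* Suppose that no epoch up to $p$ has failed. By (5) and (11), all $x,x'\in\mathcal P(\mathcal E_{p+1})$ satisfy
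$$\langle\theta_{p+1}-\mu,\;x'-x\rangle\le\tfrac18\big(2g(x)+A_p+2\rho_p\big)+2\beta_pQ_p .$$
Taking $x'=\sigma_{p+1}$ bounds $\langle\hat c_{p+1},x\rangle-2g(x)$. Taking $x$ optimal bounds $g(x')-\langle\hat c_{p+1},x'\rangle$. Together these give
$$A_{p+1}\le A_p/8+\rho_p/4+2\beta_pQ_p.\tag{12}$$

*Recursion for $G_p$.* Let $\pi$ satisfy (3), and write $g(\pi)=g(\sigma_p)+\langle\mu,\sigma_p-\pi\rangle$. By (11), $\langle r_p,\sigma_p\rangle\le2\rho_p$. Using (4) and $\rho_p\le\varepsilon_p$,
$$g(\pi)\le A_p+\frac{2g(\pi)+A_p}{8}+3\varepsilon_p+\frac{2g(\pi)+A_p+6\varepsilon_p}{16}+2\beta_pQ_p .$$
It follows that
$$G_{p+1}\le6\varepsilon_p+X_p,\qquad\text{where }X_p=2A_p+4\beta_pQ_p.\tag{13}$$
In an opening epoch, (13) holds because $G_{p+1}\le M\le6\varepsilon_p$. After a failure, (12) and (13) hold by our convention.

*Induction.* We have $A_1,G_1\le M\le\rho_1$. Suppose that $\|A_p\|\le\rho_p$ and $\|G_p\|\le18\varepsilon_p$. Then $\|Q_p\|\le76M^4\rho_p$. Since $Q_p$ is determined before the exploration of epoch $p$, Lemma 6 gives
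$$\|\beta_pQ_p\|\le76K^{-16}\rho_p\le K^{-9}\rho_p .$$
Hence $\|A_{p+1}\|\le\rho_p/2=\rho_{p+1}$, $\|X_p\|\le3\rho_p$, and $\|G_{p+1}\|\le9\varepsilon_p=18\varepsilon_{p+1}$.

*Late epochs.* If $p$ is late, then $p\ge2$ and $6\varepsilon_{p-1}<\Delta/2$. The variable $G_p$ is zero or at least $\Delta$, so (13) gives $G_p\le2X_{p-1}$. Thus $\mathbb EG_p\le\mathbb EG_p^4/\Delta^3\lesssim\rho_p^4/\Delta^3$. ∎

### B.3 Proof of Lemma 8

**Lemma 12.** *Consider a strongly connected digraph on at most $n$ nodes, without loops or parallel arcs. Suppose its arcs have real lengths $\ell$, and every directed cycle has length at least $\Delta>0$. There is a potential $\varphi$ such that the lengths $\bar\ell(u,v)=\ell(u,v)+\varphi(v)-\varphi(u)$ have the following property. Among the arcs leaving any node, the $j$-th shortest has length at least $(j+1)\Delta/(2n)$.*

*Proof.* Let $\operatorname{dist}$ denote shortest-path distance. For each node $w$, put
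$$\ell^w(u,v)=\ell(u,v)+\operatorname{dist}(v,w)-\operatorname{dist}(u,w)\ge0 .$$
Let $\varphi(v)$ be the average of $\operatorname{dist}(v,w)$ over $w$, so that $\bar\ell$ is the average of the $\ell^w$.

Let $V$ be a set of $j$ out-neighbours of $u$. Keep only the terms with $w\in V\cup\{u\}$, and use $\operatorname{dist}(u,w)\le\ell(u,w)$ for $w\in V$. This gives
$$n\sum_{v\in V}\bar\ell(u,v)\ge\sum_{v\in V}\big(\ell(u,v)+\operatorname{dist}(v,u)\big)+\sum_{v,w\in V}\big(\ell(u,v)-\ell(u,w)+\operatorname{dist}(v,w)\big).$$
In the double sum, the terms in $\ell$ cancel. Every nonempty closed walk has length at least $\Delta$, so the right side is at least $j\Delta+\binom j2\Delta$. The longest of the $j$ arcs therefore has $\bar\ell\ge(j+1)\Delta/(2n)$. ∎

We now prove Lemma 8. Among the optimal fractional matchings lying between $x$ and $x^\circ$, choose $x^\star$ closest to $x$ in $\ell_1$-distance. Put $z=x-x^\star$.

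Form a digraph whose nodes are the players, including player $0$, and the arms. It has at most $2K$ nodes. For an edge $e=(m,k)$:

- if $z_e>0$, draw the arc $m\to k$ with length $-\mu_e$;
- if $z_e<0$, draw the arc $k\to m$ with length $\mu_e$.

Then $|z|$ is a positive circulation of total length $g(x)$.

We claim that every directed cycle has length at least $\Delta$. Let $\chi$ be the signed indicator of a cycle, with the signs of $z$. Its length is $-\langle\mu,\chi\rangle$. For small $t>0$, the point $x^\star+t\chi$ is a fractional matching between $x^\star$ and $x$, and is strictly closer to $x$. So it is not optimal, and the length of the cycle is positive.

Each edge $f$ with $\chi_f=-1$ has $x^\star_f>0$, and hence lies in an optimal matching $\pi_f$. Say there are $j$ such edges. The matrix $\chi+\sum_f\pi_f$ has nonnegative integer entries, and the row and column sums of a sum of $j$ matchings. Split row $0$ into $K-M$ rows of sum $j$. König's theorem on regular bipartite multigraphs then shows that the matrix is a sum of $j$ matchings. Their gaps add up to the length of the cycle. One of these gaps is positive, hence at least $\Delta$. This proves the claim.

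Apply Lemma 12 to each component, with $n=2K$. Potentials do not change the length of a circulation, so $\sum_e|z_e|\bar\ell_e=g(x)$. For each real player, the sum of $1/\bar\ell_e$ over her outgoing arcs is at most $4K\ln(K+1)/\Delta$. By Cauchy–Schwarz,
$$\sum_{e\text{ real},\ z_e>0}\sqrt{z_e}\le\sqrt{4MK\ln(K+1)\,g(x)/\Delta}.$$
Reversing all arcs gives the same bound for the entries with $z_e<0$. Adding the two bounds proves the lemma. ∎

### B.4 Proof of Lemma 9

Let $x^\star_0$ be an optimal matching. Let $x^\star_p$ be given by Lemma 8 with $x=x_p$ and $x^\circ=x^\star_{p-1}$. If no earlier epoch has failed, then $x_p^\star\in\mathcal P(\mathcal E_p)$. Split $x_p-x^\star_p=z_p^+-z_p^-$ into positive and negative parts, and put $D_p=\langle r_p,z_p^-\rangle$.

Let $p\ge2$. Apply (1) at $x^\star_p$, and then (5) and (11) for epoch $p-1$. Since $z_p^+\le x_p$ and $z_p^-\le x_p^\star$, we get
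$$g(x_p)+D_p\le\frac1{N_p}+\langle r_p,z_p^+\rangle+\frac18\langle r_{p-1},z_p^-\rangle+2\beta_{p-1}Q_{p-1}.\tag{14}$$
This is where pessimism matters. Apart from the last term, the previous bonuses are paid only on $z_p^-$, so it does not matter how far $x_p$ has moved from $x_{p-1}$.

The inequality $z_p^+\le x_p$ gives
$$\langle r_p,z_p^+\rangle\le\sqrt{L/N_p}\sum_{e\text{ real}}\sqrt{z^+_{p,e}} .$$
Since $x^\star_p$ lies between $x_p$ and $x^\star_{p-1}$, we have $z_p^-\le x^\star_{p-1}\le x_{p-1}+z^-_{p-1}$. Hence $z_p^-\le\min\{z_p^-,x_{p-1}\}+z^-_{p-1}$, and
$$\langle r_{p-1},z_p^-\rangle\le2\sqrt{L/N_p}\sum_{e\text{ real}}\sqrt{z^-_{p,e}}+D_{p-1}.$$

Insert both bounds in (14). By Lemma 8, the sums of square roots contribute at most
$$\sqrt{\frac{LS\,g(x_p)}{\Delta N_p}}\le\frac{g(x_p)}2+\frac{LS}{2\Delta N_p}.$$
Therefore
$$\frac{g(x_p)}2+D_p\le\frac{LS}{\Delta N_p}+\frac{D_{p-1}}8+2\beta_{p-1}Q_{p-1}.$$

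Put $u_p=N_p\,\mathbb E[g(x_p)/2+D_p]$. By Lemma 7,
$$u_p\le LS/\Delta+u_{p-1}/2+4K^{-9}N_p\rho_p .$$
If $p$ is not late, then $N_p\rho_p=M^5KL/\varepsilon_p\le24M^5KL/\Delta$, and the same holds for all earlier epochs. Also $u_1\le6M$, because $r_1\le1$. Induction gives $u_p\lesssim LS/\Delta$. ∎

### B.5 Proof of Lemma 10

The covering matchings and the rounding of small counts add $O(MKL)$ rounds per epoch, each of gap at most $\min\{M,H_p\}$. By Lemma 7, $\sum_p\mathbb E\min\{M,H_p\}\lesssim M\ln K$. So these rounds cost $O(M^2K\ln^2K)$ in total. In particular, the regret $W_p=\sum_in_ig(\pi_i)$ of the main list satisfies
$$W_p\le2N_pg(x_p)+6MKL\min\{M,H_p\}.$$

For the test list, $g(\sigma_p\oplus C)\le A_p+c^\star(C)$. Write $|y|$ for the sum of the entries of $y$. By Lemma 5,
$$\sum_j\omega_jg(\sigma_p\oplus C_j)\le50\big(A_p|y^0|+A_p|y'|+\langle c^\star,y^0\rangle+\langle c^\star,y'\rangle\big).$$
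The definitions give
$$\langle c^\star,y^0\rangle\le W_p,\qquad|y^0|\le8M^4KL/\varepsilon_p^2,\qquad|y'|\le2MB/\varepsilon_p .$$
Every simple cycle satisfies $c^\star(C)\le g(\sigma_p\oplus C)\le\hat c_p(C)+A_p$. Decomposing $y'$ into cycles thus gives $\langle c^\star,y'\rangle\le B+A_p|y'|$. The last block costs at most $A_pM^2\Lambda_p/\varepsilon_p^2$, up to rounding. Since $\mathbb EA_p\le\varepsilon_p/M^3$, the first bound of the lemma follows.

The same estimates show that the two lists last $O(M^2K\Lambda_p/\rho_p^2)$ rounds, apart from the extra rounds counted above. In a late epoch, their expected regret is therefore
$$\lesssim\frac{M^2K\Lambda_p}{\rho_p^2}\cdot\frac{M\rho_p^4}{\Delta^3}\le\frac{K\Lambda_p\varepsilon_p^2}{\Delta^3}.\qquad∎$$

### B.6 Proof of Lemma 11

In an opening epoch, the reports contain $O(MK\ln K)$ bits and are relayed in $O(\ln K)$ stages. Each round costs at most $M$. Over the $O(\ln K)$ opening epochs, the total is $O(M^2K\ln^3K)$.

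In a later epoch, a symbol causes one collision, which loses at most $2$ relative to the resting matching. Its window has at most $1/\rho_p$ rounds. With no earlier failure, the resting matching has expected gap at most $2\rho_p$ by Lemma 7. Each symbol thus contributes at most $4$.

Counts and weights lie between $K^{-O(1)}$ and $T^{O(1)}$. A list entry therefore takes $O(\lambda)$ bits, where $\lambda=\ln K+\ln\ln T$. A report takes $2K(p+7)$ bits, and $p\le b_p+O(\ln K)$. Each follower thus exchanges $O(K+MK\lambda/b_p)$ symbols in epoch $p$.

The number $b_p$ runs through $1,2,\dots$. Summing over followers and epochs gives
$$O\big(MK\ln T+M^2K\lambda(1+\ln\ln T)\big)=O(MK\ln T+\Gamma).\qquad∎$$

## Appendix C. Lower Bounds

### C.1 Proof of Theorem 1(c)

Put $M'=\min\{M,\lceil K/4\rceil\}\ge M/4$ and $q=K-2M'+1\ge K/4$. Draw distinct arms $k_1,\dots,k_{M'}$ uniformly outside $[M']$, and independent fair bits $b_1,\dots,b_{M'}$. For $m\le M'$, set
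$$\mu^m_m=\tfrac12+\Delta,\qquad\mu^m_{k_m}=\tfrac12+2\Delta b_m .$$
All other means are $1/2$. Every gap is a multiple of $\Delta$. All players can hold a best arm simultaneously, so the regret is the sum of their individual regrets.

Fix $m\le M'$ and condition on $(k_i,b_i)$ for $i\ne m$. Then $k_m$ is uniform over $q$ arms. Let $R_0$ be the regret of player $m$ when $b_m=0$, and $R_k$ her regret when $b_m=1$ and $k_m=k$. Let $n_k$ count her pulls of arm $k$. Then $R_0\ge\Delta\sum_k\mathbb E_0n_k$, where the sum is over those $q$ arms.

The Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+2\Delta)=-\frac12\ln(1-16\Delta^2)\le11\Delta^2$. We apply the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2) to the event $\{n_k>T/2\}$. This gives
$$R_0+R_k\ge\frac{T\Delta}4\exp\big(-11\Delta^2\,\mathbb E_0n_k\big).$$

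Let $\bar R$ be the average of $R_0+R_k$ over $k$, and put $u=11\Delta\bar R/q$. Jensen's inequality yields $ue^u\ge T\Delta^2/K$. Since $ue^u\le e^{2u}-1$,
$$\bar R\ge\frac{q}{22\Delta}\ln\Big(1+\frac{T\Delta^2}{K}\Big).$$
The conditional mean regret of player $m$ is $\bar R/2$. Summing over $m\le M'$ proves the bound on average over the instances, hence for one of them. ∎

### C.2 Proof of Proposition 3

One action, called *safe*, consists of $h$ items of mean $\frac12+\frac\Delta h$. The other $2h$ items form $h$ pairs, and a *risky* action takes one item from each pair.

In the null instance, all paired items have mean $1/2$, so every risky action has gap $\Delta$. In the alternative indexed by $s\in\{\pm1\}^h$, pair $i$ has means $\frac12+s_i\eta$ and $\frac12-s_i\eta$, where $\eta=2\Delta/h$. There the safe action has gap $\Delta$.

Flip the observed bit whenever the second item of a pair is chosen. Each risky pull then gives one Bernoulli$(\frac12+s_i\eta)$ sample per pair, whichever action is used. We compare the laws of the first $n=\lfloor h^{3/2}/(32\Delta^2)\rfloor$ such observations, under the null and under a uniformly random $s$. The usual second-moment computation (Ingster and Suslina, 2003) gives
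$$1+\chi^2=\left(\frac{(1+4\eta^2)^n+(1-4\eta^2)^n}{2}\right)^h\le e^{8hn^2\eta^4}\le e^{1/8}.$$
So their total variation distance is below $1/4$.

Consider the event that more than $n$ risky pulls occur. It depends only on these observations, the safe rewards and the algorithm's own randomness. If it has probability at least $1/4$ under the null, the regret there is at least $h^{3/2}/(128\Delta)$. Otherwise it has probability at most $1/2$ under some alternative, where the regret is at least $(T-n)\Delta/2\ge T\Delta/4$. ∎
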